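# Counting the Isolated Eigenvalues of Modular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isolated eigenvalues of a network are commonly read as a census of its modules. We ask how many of them a stochastic block model with $B$ blocks can have, including those that lie between spectral bands. The block structure is fixed, with positive connection densities, and the size $N$ diverges, with degrees much larger than $\log^4N$ and much smaller than $N$. If the block matrix has a fixed rank $q$, the largest possible number is of order $B^q$ for the adjacency matrix and $B^{q-1}$ for the normalized Laplacian. If instead $B-q\geq1$ is fixed, it is of order $2^B$ for both. For rank one the adjacency maximum is exactly $2B-1$. It is reached without any communities, and cannot be exceeded by adding structure on the scale of the detachment transition. For two degree-corrected communities with $b_1,b_2\ge2$ distinct expected degrees, the adjacency maximum is exactly $2(b_1+b_2)-2$ in the assortative case and $2b_1b_2+O(b_1+b_2)$ in the disassortative case. The normalized Laplacian of these networks always has two isolated eigenvalues.

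---

The spectrum of a large modular network consists of continuous bands and of isolated eigenvalues, whose eigenvectors are correlated with the modules. The number of isolated eigenvalues is therefore used to estimate the number of modules [1]. The usual picture assigns at most one of them to each nonzero eigenvalue of the expected adjacency matrix [2–4], and lets it disappear into a band when the structure becomes weak. Peixoto [5] obtained equations for the spectra of arbitrary block models at large degree, and derived this correspondence from them for homogeneous blocks. For other blocks, the number of solutions of his equations was left undetermined.

There is reason to doubt the correspondence in general. Unequal degrees can split the spectrum into several bands [6], and in unitarily invariant matrix models a single spike can produce several outliers [7]. The bands of block models have been studied in depth [8,9], but we know of no earlier determination of the possible number of isolated eigenvalues.

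Here we find the order of this maximum at fixed rank and at fixed corank, for both the adjacency matrix and the normalized Laplacian. We then obtain exact or asymptotically exact values for one and two degree-corrected communities. These rest on a monotonicity property that survives the passage across a band.

*Block models.*— Fix numbers $n_1,\dots,n_B>0$, a symmetric $B\times B$ matrix $\sigma$ with positive entries and rank $q$, and a real symmetric matrix $\tau$. Block $r$ has $(n_r+o(1))N$ nodes. We do not normalize $\sum_r n_r$. Nodes in blocks $r$ and $s$ are joined independently with probability

$$\frac{d\,\sigma_{rs}+\sqrt d\,\tau_{rs}}{N},\qquad \log^4N\ll d\ll N. \tag{1}$$

The matrix $\tau$ describes structure on the scale of the detachment transition [2,5]. It is zero in Theorems 1 and 3. The limit $N\to\infty$ is always taken first, with $B,n,\sigma,\tau$ fixed.

We treat the adjacency matrix $A$ and the normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ together, where $D$ holds the degrees. For $A$, put $W=A/\sqrt d$ and $w_r=1$. For $\mathcal L$, put $W=\sqrt d\,(I-\mathcal L)$ and $w_r=(\sigma n)_r$. In both cases the continuous spectrum is described by

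$$\frac1{t_r}=z-(St)_r,\qquad S_{rs}=\frac{\sigma_{rs}n_s}{w_rw_s}. \tag{2}$$

For $\operatorname{Im}z>0$ there is exactly one solution with all $\operatorname{Im}t_r<0$. It has the form $t_r(z)=\int\rho_r(dx)/(z-x)$, with $\rho_r$ symmetric, compactly supported probability measures [8, Theorem 2.1]. Let $\rho=\sum_rn_r\rho_r$. A *gap* is a component of $\mathbb R\setminus\operatorname{supp}\rho$, bounded or not. Equation (2) forces $t_r\neq0$ in a gap. Since $t$ is odd, no gap contains $0$.

Let the columns of $K$ and $V$ be bases of the kernel and the range of $\sigma$, and set

$$Y=\operatorname{diag}\!\Big(\frac{n_rt_r}{w_r}\Big),\qquad F(z)=K^T(Y^{-1}-\tau)K,\qquad G(z)=V^TYV. \tag{3}$$

**Proposition.** *Let $g$ be the number of zeros of $\det F$ in the gaps, counted with multiplicity, with $g=0$ if $q=B$. For every sufficiently small $\varepsilon>0$, with probability tending to one, exactly $q+g$ eigenvalues of $W$ lie farther than $\varepsilon$ from $\operatorname{supp}\rho$. Of these, $q$ diverge and the others converge to the zeros of $\det F$.*

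This is the large-degree form of the determinant condition of Refs. [5,10], and we prove it in the Supplemental Material. We call $q+g$ the number of *isolated* eigenvalues, and call the $g$ bounded ones *secondary*. The Supplemental Material also shows that the secondary eigenvectors of $A$ have a nonvanishing projection on the vectors that are constant on blocks.

If $\tau=0$, Jacobi's identity for complementary minors shows that $\det F$ is a nonzero constant times $\det G/\det Y$. The secondary eigenvalues are then the zeros of $\det G$, and they come in pairs $\pm x$. Neither determinant vanishes off the real axis, since there the imaginary parts of $F$ and $G$ are definite.

*Gaps.*— Write $T=\operatorname{diag}(t)$. We call a real solution of Eq. (2) *stable* if the spectral radius of $T^2S$ is less than one. This makes sense for any matrix $S$ with nonnegative entries. The following criterion is known in substance [5,9], and we include its short proof.

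**Lemma 1.** *(a) A real $x$ lies in a gap if and only if Eq. (2) has a stable solution at $x$. That solution is then $t(x)$.*

*(b) Suppose the matrices $S$ of a sequence of block models converge to a nonnegative matrix $S^0$, which has a stable solution at $x$. Then $x$ eventually lies in a gap. Moreover, $t(z)$ converges to the analytic continuation of that solution, uniformly on a complex neighborhood of $x$.*

*Proof.* In a gap the vector $v=-t'(x)$ is positive. Differentiating Eq. (2) gives $v=T^2\mathbf 1+T^2Sv$. Hence $T^2Sv<v$ entrywise, which implies stability.

Conversely, $I-T^2S$ is invertible at a stable solution. The solution therefore continues analytically in $(z,S)$ and remains stable for nearby real parameters. Its derivative satisfies

$$-t'=\sum_{m\ge0}(T^2S)^mT^2\mathbf 1>0 .$$

It thus has negative imaginary part just above the real axis, where by uniqueness it equals $t(z)$. As it is real on an interval around $x$, that interval has no $\rho$-mass. This proves both parts. ∎

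We also use the band mass formula of Alt, Erdős and Krüger [9, Proposition 2.6]. For $x$ in a gap it states that

$$\rho\big((x,\infty)\big)=\sum_{r:\,t_r(x)<0}n_r . \tag{4}$$

In particular, different gaps have different sign patterns of $t$.

Within a gap, $F'$ is positive definite and $G'$ is negative definite. Each ordered eigenvalue of these matrices therefore vanishes at most once. A Schur complement shows that the order of a zero of the determinant equals the nullity. Thus a gap contains at most $B-q$ secondary eigenvalues, and at most $\min(q,B-q)$ if $\tau=0$.

*Arbitrary rank.*— Let $I_A(B,q)$ and $I_{\mathcal L}(B,q)$ be the largest numbers of isolated eigenvalues among models (1) with $B$ blocks, rank $q$ and $\tau=0$. Both equal $B$ when $q=B$. Linear relations among the rows of $\sigma$ can make them far larger.

**Theorem 1.** *For fixed $q\ge1$ and $B\to\infty$,*

$$I_A(B,q)=\Theta(B^q),\qquad I_{\mathcal L}(B,q)=\Theta(B^{q-1}).$$

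*For fixed $B-q\geq1$, both are $\Theta(2^B)$. More precisely,*

$$I(B,q)\le q+2\min(q,B-q)\sum_{i=1}^{m}\binom{B-1}{i}, \tag{5}$$

*with $m=q$ for $A$ and $m=q-1$ for $\mathcal L$. For positive integers $b_1+\dots+b_q=B-1$,*

$$\min\{I_A(B,q),\,I_A(B,q+1)\}\ \ge\ 2(b_q-1)\prod_{j<q}(b_j+1). \tag{6}$$

*Finally,*

$$I_{\mathcal L}(B+1,q+1)\ge I_A(B,q)+1. \tag{7}$$

The orders of growth follow from Eqs. (5)–(7). At fixed rank, take the $b_j$ nearly equal. At fixed corank, take $b_1=\dots=b_{q-1}=1$. For corank one, use the bound on $I_A(B,q+1)$ with $b_q=2$, which gives $I_A(B,B-1)\ge2^{B-2}$.

*Proof of Eq. (5).* The vector with entries $1/t_r$ equals $x\mathbf 1-St$, so it lies in the span of $\mathbf 1$ and the range of $S$. For $A$ this space has dimension at most $q+1$. For $\mathcal L$ it has dimension $q$, because $Sw=\mathbf 1$.

A subspace of $\mathbb R^B$ of dimension at most $m+1$ meets at most $2\sum_{i=0}^m\binom{B-1}{i}$ open orthants [11]. By Eq. (4), this bounds the number of gaps. In the two unbounded gaps $Y$ is definite, so $\det G\neq0$. Every other gap contributes at most $\min(q,B-q)$. ∎

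*Proof of Eq. (6).* We arrange $B-1$ blocks in layers $j=1,\dots,q$ of rapidly decreasing size. Layer $j$ has $b_j$ blocks, with sizes $n_r=\eta^j$ and weights $\kappa_r=1,\dots,b_j$. Define the $q\times q$ matrix

$$\Gamma_{jj}=\eta^{1/4-j},\qquad \Gamma_{jl}=\eta^{-\min(j,l)}\quad(j\ne l).$$

The matrix $\eta^{(j+l)/2}\Gamma_{jl}$ has diagonal entries $\eta^{1/4}$ and off-diagonal entries $\eta^{|j-l|/2}$. Hence $\Gamma$ is positive definite for small $\eta$.

For a block $r$ in layer $j$, let the $r$th row of $V$ be $\kappa_r$ times the $j$th unit vector. The remaining block, labeled $0$, has size $1/\epsilon$ and row $\epsilon(\Gamma^{-1}\mathbf 1)^T$. Put $\sigma=V\Gamma V^T$. This matrix has rank $q$ and positive entries, since

$$\sigma_{0r}=\epsilon\kappa_r,\qquad \sigma_{00}=\epsilon^2\,\mathbf 1^T\Gamma^{-1}\mathbf 1 .$$

Let $\eta\to0$, with $\epsilon\to0$ sufficiently fast. Then $S\to S^0$, where $S^0_{r0}=\kappa_r$ for $r\neq0$, and $S^0_{rs}=\kappa_r\kappa_s$ when $s$ is in an earlier layer than $r$. All other entries vanish. The solution for $S^0$ is $t_0=1/x$ and, for $r$ in layer $j$,

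$$t_r=\frac1{x-\kappa_rU_j(x)},\qquad U_j=\frac1x+\sum_{s\text{ in layers }1,\dots,j-1}\kappa_st_s. \tag{8}$$

Since $T^2S^0$ is nilpotent, this solution is stable wherever its entries are finite and nonzero.

We claim that $U_j$ is a sum of $P_j$ distinct simple real poles with positive residues, one of them at $0$, where

$$P_j+1=2\prod_{l<j}(b_l+1).$$

This holds for $j=1$. If it holds for $j$, then for each $a>0$ the function $x-aU_j(x)$ increases from $-\infty$ to $+\infty$ on each of the $P_j+1$ intervals cut out by the poles. Its reciprocal is thus a sum of $P_j+1$ simple poles with positive residues.

These new poles differ from the old ones. They also differ for different $a$, since a common zero would require $U_j(x)=0$ and $x=0$, whereas $0$ is a pole. Therefore $P_{j+1}=P_j+b_j(P_j+1)$, which proves the claim.

Near any stable point, Lemma 1 gives

$$\eta^{-q(q+1)/2}\det G\ \longrightarrow\ \prod_{j=1}^q\phi_j,\qquad \phi_j=\sum_{r\text{ in layer }j}\kappa_r^2t_r. \tag{9}$$

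The function $\sum_{i=1}^{b_q}i^2/(a-i)$ has a zero $a$ in each interval $(i,i+1)$ with $1\le i<b_q$. By Eq. (8), $\phi_q$ vanishes at all $P_q+1$ solutions of $x=aU_q(x)$. At these points $x\neq0$, every $U_j$ is finite, and $a$ is not one of the weights. Hence every $t_r$ is finite and nonzero.

We have found $(b_q-1)(P_q+1)$ distinct stable zeros of the limit in Eq. (9), and this limit is not identically zero. By Hurwitz's theorem they persist for small positive $\eta$. This proves the bound for rank $q$.

For rank $q+1$, double the entry $\sigma_{00}$. This adds the unit vector of block $0$ to the range of $\sigma$ and leaves $S^0$ unchanged. Now $\det G$ is proportional to $t_0\prod_j\phi_j$, so the same zeros persist. ∎

*Proof of Eq. (7).* Take a model $(n,\sigma)$ attaining $I_A(B,q)$. Add a block $*$ of size $1$, and pad $\sigma$ and $V$ with zeros. Fix $\epsilon>0$ small enough that $\beta=\mathbf 1-\epsilon\sigma n$ is positive. Put $w_r=\epsilon$ on the old blocks, leave $w_*>0$ free, and define

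$$\sigma'_{rs}=w_rw_s\Big(\sigma_{rs}+\frac{\beta_r\beta_s}{M}\Big),\qquad M=\sum_r\beta_rn_rw_r .$$

Then $\sigma'$ has positive entries and rank $q+1$, and $\sigma'n=w$. The normalized Laplacian of the new model therefore has $S_{rs}=(\sigma_{rs}+\beta_r\beta_s/M)n_s$.

As $w_*\to\infty$, this tends to the old matrix $S$ padded with zeros. At every point $x$ of an old gap, the limit has the stable solution $(t(x),1/x)$. In the basis $\operatorname{diag}(w)(V,\beta)$, the new matrix $G$ is

$$(V,\beta)^T\operatorname{diag}(n_rw_rt_r)\,(V,\beta).$$

Only its last diagonal entry diverges. Its determinant divided by $w_*$ thus converges to $\epsilon^q z^{-1}$ times the old $\det G$. Every old secondary eigenvalue persists by Hurwitz's theorem. ∎

*Degree-corrected communities.*— Sharper counts are possible in the degree-corrected model [12]. Here the blocks are grouped into $q$ communities, and

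$$\sigma_{rs}=\kappa_r\kappa_s\Gamma_{jl}\qquad(r\in j,\ s\in l),$$

with $\Gamma$ symmetric, invertible and entrywise positive. Community $j$ consists of $b_j$ blocks with distinct weights $\kappa_r>0$, one for each expected degree. Every model of rank one has this form, except that its weights may coincide.

The normalized Laplacian of such a model, with $\tau=0$, has exactly $q$ isolated eigenvalues. Indeed, the weights cancel from $S$, so $t_r$ depends only on the community of $r$. In the natural basis, $G$ is diagonal with entries that are positive multiples of the $t_r$, and it is never singular.

For $A$ and $x>0$, write $1/t_r=x(1-\kappa_r\omega_j)$ for $r\in j$. Equation (2) becomes

$$x^2\omega_j=\sum_l\Gamma_{jl}f_l(\omega_l),\qquad f_j(\omega)=\sum_{r\in j}\frac{n_r\kappa_r}{1-\kappa_r\omega}. \tag{10}$$

Stability means that $\Gamma\operatorname{diag}(f_j'(\omega_j))$ has spectral radius less than $x^2$. In particular it implies $\Gamma_{jj}f_j'(\omega_j)<x^2$. The matrix $G$ is diagonal with entries $\chi_j(\omega_j)/x$, where

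$$\chi_j(\omega)=\sum_{r\in j}\frac{n_r\kappa_r^2}{1-\kappa_r\omega}=\frac{f_j(\omega)-f_j(0)}{\omega}. \tag{11}$$

This function has exactly $b_j-1$ zeros, one between each pair of consecutive poles. For $\tau=0$, we say that a secondary eigenvalue has *type $j$* if $\chi_j(\omega_j)=0$. Each gap holds at most one of each type.

At every eigenvalue of type $j$, the function $f_j$ takes the same value $f_j(0)$. Community $j$ then enters the other equations only as a constant source. The next lemma exploits this.

**Lemma 2.** *Let $f$ be as in Eq. (10), with $a\ge0$ and $\gamma>0$. Suppose $(x,\omega)$ and $(\tilde x,\tilde\omega)$ both satisfy*

$$x^2\omega=a+\gamma f(\omega),\qquad \gamma f'(\omega)<x^2,$$

*and $0<x<\tilde x$. Then $x\omega>\tilde x\tilde\omega>0$, even if poles of $f$ lie between $\omega$ and $\tilde\omega$.*

*Proof.* We have

$$\big(x^2+\gamma f'(\omega)\big)\,\omega=a+\gamma\sum_r\frac{n_r\kappa_r}{(1-\kappa_r\omega)^2}>0 .$$

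Hence $u=x\omega$ is positive, and likewise $\tilde u=\tilde x\tilde\omega$. By the Cauchy–Schwarz inequality,

$$\gamma\sum_r\frac{n_r\kappa_r^2}{(1-\kappa_r\omega)(1-\kappa_r\tilde\omega)}=\theta x\tilde x\qquad\text{with }|\theta|<1.$$

Subtracting the two equations gives $x^2\omega-\tilde x^2\tilde\omega=\theta x\tilde x(\omega-\tilde\omega)$, that is,

$$u\,(x-\theta\tilde x)=\tilde u\,(\tilde x-\theta x).$$

The last factor is positive, and it exceeds $x-\theta\tilde x$ by $(1+\theta)(\tilde x-x)>0$. Therefore $u>\tilde u$. ∎

For the matching constructions we use a *core–periphery community* with $b\ge2$ blocks. The core has $b-1$ blocks of size $1$ with fixed distinct weights. The periphery is one block of size $\epsilon^{-3}$ and weight $\epsilon^2$. Marking the contribution of the core by a circle, we have

$$f=\frac{\epsilon^{-1}}{1-\epsilon^2\omega}+f^\circ,\qquad \chi=\frac{\epsilon}{1-\epsilon^2\omega}+\chi^\circ .$$

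As $\epsilon\to0$, $b-2$ zeros of $\chi$ converge to the zeros of $\chi^\circ$. Since $\chi^\circ(\omega)\sim-C/\omega$ at infinity with $C>0$, the remaining zero is asymptotic to $C/\epsilon$. Moreover,

$$\epsilon f(\omega)\to1,\qquad \frac{\omega f'(\omega)}{f(\omega)}\to0 \tag{12}$$

whenever $\omega$ tends to a positive number that is not a pole of $f^\circ$, or $\epsilon\omega$ tends to a positive number. In particular, Eq. (12) holds at all $b-1$ zeros of $\chi$.

*Fading structure.*— We now let $\sigma$ have rank one and allow an arbitrary $\tau$. Counting gap by gap only bounds the number of isolated eigenvalues by a quadratic function of $B$. The true maximum is linear.

**Theorem 2.** *If $\sigma$ has rank one, then for every $\tau$ the adjacency matrix has at most $2B-1$ isolated eigenvalues, and the normalized Laplacian has at most $B$. The value $2B-1$ is attained with $\tau=0$.*

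*Proof.* Write $\sigma=\kappa\kappa^T$. For $A$ we have $1/t_r=x-\kappa_rx\omega$. By Lemma 2 with $a=0$, this is strictly increasing on the union of all positive gaps. So is the matrix $F(x)$, and each of its $B-1$ ordered eigenvalues vanishes there at most once. Since $t$ is odd, the same holds on the negative gaps. Thus $g\le2(B-1)$.

For equality, which is trivial if $B=1$, take a single core–periphery community with $\Gamma=1$. At each zero $\omega$ of $\chi$, set $x^2=f(\omega)/\omega$. This solves Eq. (10), and the solution is stable for small $\epsilon$ by Eq. (12). We obtain $B-1$ pairs $\pm x$, which are distinct by Lemma 1(a).

For $\mathcal L$, all $t_r$ equal one function $t$, with $x=1/t+\text{const}\cdot t$. Hence $t$ is injective on the union of the gaps. The matrix $F$ has the form $F_1/t-F_2$, with $F_1$ and $F_2$ constant and $F_1$ positive definite. Its nullities sum to at most $B-1$ over all values of $t$. ∎

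For $B=2$ the secondary eigenvalues are explicit. Consider a random graph without communities whose expected degrees take two values $k_1\neq k_2$, and let $\langle\cdot\rangle$ denote an average over nodes. At the only zero of $\chi$ one finds

$$\omega=\frac{\langle\kappa^2\rangle}{\kappa_1\kappa_2\langle\kappa\rangle},\qquad \frac{\omega f'}{f}=\frac{\langle k^2\rangle^2}{\langle k\rangle\langle k^3\rangle-\langle k^2\rangle^2}.$$

Besides its leading eigenvalue, $A$ therefore has isolated eigenvalues at

$$\pm(1+o(1))\sqrt{\frac{k_1k_2\langle k\rangle}{\langle k^2\rangle}}\quad\text{if and only if}\quad\langle k\rangle\langle k^3\rangle>2\langle k^2\rangle^2. \tag{13}$$

One node of tenfold degree for every hundred ordinary nodes suffices.

Theorem 2 applies to the degree-preserving interpolation of Ref. [5], which in our notation is

$$\sigma(c)=c\,\sigma^0+(1-c)\frac{\delta\delta^T}{n^T\delta},\qquad\delta=\sigma^0n .$$

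If $\sigma^0$ is invertible, so is $\sigma(c)=\sigma^0\,[cI+(1-c)n\delta^T/n^T\delta]$ for $0<c\le1$. For each such fixed $c$ there are exactly $B$ isolated eigenvalues. The transition window $c=\text{const}/\sqrt d$ is the setting of Theorem 2.

Every positive $\delta$ comes from an invertible, entrywise positive $\sigma^0$, for instance the average of $\operatorname{diag}(\delta_r/n_r)$ and $\delta\delta^T/n^T\delta$. Erasing the modules can therefore *raise* the number of isolated eigenvalues of $A$, from $B$ to $2B-1$.

*Two communities.*— For $q=2$ the answer depends on whether the communities are assortative, $\det\Gamma>0$, or disassortative, $\det\Gamma<0$.

**Theorem 3.** *Consider degree-corrected models with $\tau=0$ and two communities having $b_1,b_2\ge2$ distinct expected degrees, so that $B=b_1+b_2$. The largest number of isolated eigenvalues of $A$ is exactly $2B-2$ in the assortative case. In the disassortative case it differs from $2b_1b_2$ by at most $4B$.*

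*Proof.* At a positive eigenvalue of type 1, Eqs. (10) and (11) give

$$x^2\omega_2=\Gamma_{12}f_1(0)+\Gamma_{22}f_2(\omega_2).$$

By Lemma 2, $\omega_2$ is strictly decreasing in $x$ along the positive eigenvalues of type 1. In the same way, $\omega_1$ is strictly decreasing along those of type 2.

Suppose first that $\det\Gamma>0$. Eliminating $f_2$ at an eigenvalue of type 1 yields

$$\Gamma_{22}\,\omega_1=\Gamma_{12}\,\omega_2+\frac{f_1(0)\det\Gamma}{x^2}.$$

The right side is strictly decreasing along these eigenvalues, so each zero of $\chi_1$ is used at most once. The same holds for $\chi_2$. The total count is thus at most $2+2(b_1-1)+2(b_2-1)=2B-2$.

For equality, start with $\Gamma=I$ and two core–periphery communities with the same $\epsilon$. Place the poles of $f_1^\circ$ in $(1,2)$ and those of $f_2^\circ$ in $(3,4)$. Let $\omega_1$ be a zero of $\chi_1$, and put $x^2=f_1(\omega_1)/\omega_1$.

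Equation (12) applies to $f_2$ near $\omega_1$. By the intermediate value theorem, $x^2\omega_2=f_2(\omega_2)$ has a solution $\omega_2=(1+o(1))\omega_1$. The pair is stable for small $\epsilon$, again by Eq. (12). The same argument works with the communities exchanged. These simple zeros of the diagonal entries of $G$ persist, by Lemma 1(b), when $\Gamma_{12}$ is made slightly positive.

Now suppose that $\det\Gamma<0$. By Eq. (4), a positive gap is determined by the pair $(p_1,p_2)$, where $p_j$ counts the blocks of community $j$ with $\kappa_r\omega_j>1$. There are thus at most $(b_1+1)(b_2+1)$ positive gaps.

Few of them can contain eigenvalues of both types. Along such gaps, the monotonicity established above makes both $p_1$ and $p_2$ nonincreasing. Hence $p_1+p_2$ is strictly decreasing. It lies between $2$ and $B-2$, so there are at most $B-3$ such gaps. The total count is at most

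$$2+2\big[(b_1+1)(b_2+1)+B-3\big]=2b_1b_2+4B-2 .$$

For the lower bound, start with $\Gamma_{11}=\Gamma_{22}=0$ and $\Gamma_{12}=1$. Let community 2 be of core–periphery form. Give community 1 fixed distinct weights and block sizes $1/\epsilon$. For each of the $b_2-2$ bounded zeros $\omega_2$ of $\chi_2$, solve

$$\omega_1f_1(\omega_1)=\omega_2f_2(\omega_2).$$

After multiplication by $\epsilon$, the left side is the fixed function $\sum_{r\in1}\kappa_r\omega_1/(1-\kappa_r\omega_1)$, and the right side has a positive limit. There are therefore $b_1$ positive solutions, each converging to a positive number that is not a pole.

Setting $x^2=f_2(\omega_2)/\omega_1$ solves Eq. (10). The squared spectral radius of $T^2S$ is

$$\frac{f_1'f_2'}{x^4}=\frac{\omega_1f_1'}{f_1}\cdot\frac{\omega_2f_2'}{f_2}\longrightarrow0,$$

since the first factor is bounded and the second obeys Eq. (12). These $b_1(b_2-2)$ stable solutions persist when the diagonal of $\Gamma$ is made slightly positive. They give distinct eigenvalues by Lemma 1(a). The total count is thus at least $2+2b_1(b_2-2)$. ∎

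In summary, neither the number of blocks nor the rank of the block matrix bounds the number of isolated eigenvalues of a network with large degrees. At fixed rank $q$, the maximum is of order $B^q$ for the adjacency matrix, and normalizing by the degrees removes exactly one power of $B$. In degree-corrected models with $\tau=0$, the normalized Laplacian counts the communities exactly, while the adjacency matrix can overcount them without bound.

Our extremal examples use very unequal blocks, although Eq. (13) shows that the effect begins at moderate heterogeneity. We have not determined the leading constants in Theorem 1 for $q\ge2$. For $q\geq3$ degree-corrected communities, our results place the adjacency maximum only between the orders $B^{q-1}$ and $B^q$. The lower order comes from the layered example with doubled $\sigma_{00}$, in which block $0$ forms a community of its own.

---

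[1] S. Chauhan, M. Girvan, and E. Ott, Phys. Rev. E **80**, 056114 (2009).

[2] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. **108**, 188701 (2012).

[3] X. Zhang, R. R. Nadakuditi, and M. E. J. Newman, Phys. Rev. E **89**, 042816 (2014).

[4] M. Tang, arXiv:1803.11551.

[5] T. P. Peixoto, Phys. Rev. Lett. **111**, 098701 (2013).

[6] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. E **87**, 012803 (2013).

[7] S. T. Belinschi, H. Bercovici, M. Capitaine, and M. Février, Ann. Probab. **45**, 3571 (2017).

[8] O. Ajanki, L. Erdős, and T. Krüger, Mem. Amer. Math. Soc. **261**, no. 1261 (2019); arXiv:1506.05095.

[9] J. Alt, L. Erdős, and T. Krüger, Doc. Math. **25**, 1421 (2020); arXiv:1804.07752.

[10] F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[11] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[12] B. Karrer and M. E. J. Newman, Phys. Rev. E **83**, 016107 (2011).

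[13] T. Brailovskaya and R. van Handel, Geom. Funct. Anal. **34**, 1734 (2024); arXiv:2201.05142.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013), Theorem 4.5.9.

---

# Supplemental Material

## I. PROOF OF THE PROPOSITION

All limits of random quantities are in probability. We allow loops, with the probabilities (1). Deleting them changes $A$ by at most $1$ in norm and each degree by at most $1$, which does not affect the conclusion.

Let $\bar W_{ij}=A_{ij}/\sqrt{d\,w_rw_s}$ for $i\in r$ and $j\in s$. For the adjacency matrix, $\bar W=W$. For the normalized Laplacian, Chernoff's bound shows that all degrees in block $r$ are $(1+o(1))\,dw_r$. Hence $W=C\bar WC$, with $C$ diagonal and $\|C-I\|\to0$. By Ostrowski's theorem [14], corresponding ordered eigenvalues of $W$ and $\bar W$ differ by a factor between the extreme eigenvalues of $C^2$. It thus suffices to treat

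$$\bar W=X+Z(\sqrt d\,\sigma+\tau)Z^T .$$

Here $X$ is centered, and $Z_{ir}$ equals $(Nw_r)^{-1/2}$ for $i\in r$ and zero otherwise.

*The centered matrix.* We use the sharp matrix concentration theorem of Ref. [13, Sec. 2.3.2] in the following special case. Let $X$ be symmetric, of dimension of order $N$, with independent centered entries on and above the diagonal. Suppose the entries have variance $O(1/N)$ and are uniformly bounded by $o(\log^{-2}N)$. Then, with probability tending to one, the spectrum of $X$ lies within $o(1)$ of the spectrum of the free semicircular model with the same covariance.

Our entries are $O(d^{-1/2})$, so this applies. The resolvent of the free model solves Eq. (2) with the exact variances and block sizes, and the corresponding matrices converge to $S$. Its spectrum is the support of the associated measure, and is uniformly bounded. By Lemma 1(b) and compactness, it eventually avoids any compact subset of the gaps. Thus the spectrum of $X$ lies within $o(1)$ of $\operatorname{supp}\rho$.

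*Block averages of the resolvent.* We next show that

$$R_N(z)=Z^T(z-X)^{-1}Z\ \longrightarrow\ Y(z), \tag{S1}$$

locally uniformly off $\operatorname{supp}\rho$.

Expand $Z^TX^mZ$ in walks, and use $\mathbb E|X_{ij}|^p=O(d^{1-p/2}/N)$ for $p\ge2$. Only walks that use each of their edges at least twice contribute to the mean. Those with $v$ nodes and $e$ distinct edges contribute $O(N^{v-1-e}d^{e-m/2})$, where $v\le e+1$ and $e\le m/2$.

Only trees with every edge traversed exactly twice survive in the limit. These walks are closed. Splitting them at their first return to the root gives the expansion of Eq. (2) in powers of $1/z$. The limiting mean is therefore

$$\operatorname{diag}\Big(\frac{n_r}{w_r}\int x^m\,\rho_r(dx)\Big).$$

In the variance, the two walks must share an edge. Their union is connected, and the same count gives $O(1/N)$. Polynomial approximation of $(z-x)^{-1}$ on a small real neighborhood of $\operatorname{supp}\rho$ now proves Eq. (S1).

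*Counting.* The matrix $Y$ is invertible off $\operatorname{supp}\rho$. On compact subsets of that region, the eigenvalues of $\bar W$ are therefore, with multiplicity, the zeros of $\det(R_N^{-1}-\tau-\sqrt d\,\sigma)$. Decomposing $\mathbb R^B$ into the range and kernel of $\sigma$ gives

$$d^{-q/2}\det\big(R_N^{-1}-\tau-\sqrt d\,\sigma\big)\ \longrightarrow\ c_0\det F(z),\qquad c_0\neq0,$$

locally uniformly. The limit has finitely many zeros, because Eq. (4) allows finitely many gaps and each holds at most $B-q$ zeros. Hurwitz's theorem accounts for all bounded eigenvalues away from $\operatorname{supp}\rho$.

Finally, $\|X+Z\tau Z^T\|=O(1)$, and $Z^TZ$ converges to a positive diagonal matrix. By Weyl's inequality, exactly $q$ eigenvalues of $\bar W$ are of order $\sqrt d$, and all the others are bounded. This proves the Proposition. ∎

## II. SECONDARY EIGENVECTORS OF THE ADJACENCY MATRIX

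On a small circle around a secondary eigenvalue of multiplicity $m$, the same decomposition gives

$$Z^T(z-W)^{-1}Z=\big(R_N^{-1}-\tau-\sqrt d\,\sigma\big)^{-1}\ \longrightarrow\ KF(z)^{-1}K^T .$$

Since $F'$ is positive definite, the residue of the limit is positive semidefinite of rank $m$. Let $\Pi$ be the spectral projection of $W$ onto the $m$ enclosed eigenvalues. Contour integration shows that $Z^T\Pi Z$ converges to this residue. Hence $\|Z^Tv\|$ is bounded away from zero for all unit vectors $v$ in the range of $\Pi$.
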